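\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amssymb,amsmath,amsthm,mathtools}
\usepackage[toc,page]{appendix}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\dd}{\mathrm{d}}

\title{Power-of-$d$ sampling with few flexible jobs:\\
asymptotic optimality of uniform sampling\\ over all graphs and dispatching policies}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Uniform sampling is widely believed to be the best way to select $d$ candidate servers for a job. We compare it with arbitrary sampling distributions combined with arbitrary dispatching policies, for identical servers, when a fraction $\beta$ of the jobs has $d$ candidates and the other jobs are dedicated to a uniformly random server. For Poisson arrivals and $\beta\le 1/(d+1)$, we prove that greedy dispatching with uniform sampling is at least as good as every alternative, for all symmetric convex increasing workload costs, once its flexible fraction and relative spare capacity are raised by a factor of at most $1/(1-d\beta)$. This holds for every system size, load below one, time and job size distribution, and fails without an adjustment. In heavy traffic, with a fixed number of servers and $\beta$ of the order of the spare capacity, no adjustment is needed. The comparison then holds in the usual stochastic order for convex costs of the entire workload process, with renewal arrivals and finite variances. The same argument gives exact stochastic comparisons for the virtual response times in Markovian redundancy systems at every stable load, also without dedicated jobs.
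\end{abstract}

\noindent\textit{Keywords}: power-of-$d$, assignment constraints, load balancing, redundancy scheduling, heavy traffic, stochastic comparison, log-concavity.

\section{Introduction}

Offering each job a choice among $d\ge2$ randomly sampled servers is a cheap and remarkably effective form of load balancing. This is well understood for balls and bins~\cite{Azar}, for the Join-the-Shortest-Queue (JSQ) policy~\cite{Mitz,VDK} and for redundancy scheduling~\cite{Gardner17}. Much of the benefit persists when only a small fraction of the jobs has a choice~\cite{PTW,Turner}. The standard analysis relies on all sets of $d$ servers being equally likely. Data locality and other assignment constraints destroy this symmetry, and replace the complete graph of server pairs by a weighted graph or hypergraph.

Heuristics and simulations by Mitzenmacher~\cite{Mitz}, Turner~\cite{Turner} and Gast~\cite{Gast} indicate that such constraints degrade performance. Cardinaels, Borst and van Leeuwaarden~\cite{CBL} made this belief precise for Markovian redundancy systems. They conjectured that uniform sampling stochastically minimizes the stationary number of jobs, verified the comparison for a four-server ring, and reduced its light-traffic version to a family of polynomial inequalities. Brosch, Laurent and Steenkamp~\cite{BLS} and Polak~\cite{Polak} proved these inequalities up to degrees three and nine, respectively. This line of work rests on a product-form stationary distribution~\cite{Gardner16}. The authors of~\cite{CBL} expect the comparison to extend to other policies, but caution that it may fail for the process over time. Moreover, V\"ocking~\cite{Vocking} showed that a constrained graph with an asymmetric policy can beat uniform sampling. We therefore ask: \emph{Is there a principle, independent of product forms, that makes uniform sampling optimal among all graphs and all policies?}

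In this paper we establish such a principle for systems in which flexible jobs share identical servers with dedicated jobs. The competing system may use any sampling distribution and any non-anticipating rule that assigns jobs upon arrival, including rules that use the global state, the full history and the job sizes.

Our first result is non-asymptotic. Suppose that arrivals are Poisson, the load is below one, and a fraction $\beta\le1/(d+1)$ of the jobs is flexible. Then no competitor achieves a lower expected symmetric convex increasing cost than uniform sampling with greedy dispatching, provided that the flexible fraction and relative spare capacity of the latter are raised by a factor of at most $1/(1-d\beta)$. This factor does not depend on the number of servers, the load, the time or the job size distribution. Our second result concerns heavy traffic, with a fixed number of servers and $\beta$ proportional to the spare capacity. In this regime the graph affects the workload at leading order. We prove that uniform sampling with greedy dispatching is then asymptotically optimal in the usual stochastic order for convex costs of the entire workload path, for renewal arrivals and job sizes with finite variances. Finally, the limiting diffusion turns out to have the same stationary law as the virtual response times in the redundancy system of~\cite{CBL}. This gives an exact stochastic comparison for these variables at every stable load, with no need for dedicated jobs.

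The closest heavy-traffic results concern symmetric policies. Banerjee, Budhiraja and Estevez~\cite{BBE} obtained rank-based diffusion limits when a vanishing fraction of the jobs is routed according to the ranks of the queues. Related limits for uniform power-of-$d$ sampling are due to Atar and Wolansky~\cite{AW} and Atar and Ichiba~\cite{AI}. Our contribution in this regime is the comparison with all other graphs and policies. When the flexible fraction does not vanish, a broad class of graphs shares the same heavy-traffic limit~\cite{CBLHT,HeDown}, so that the limit does not rank them. For $d=1$, the optimality of uniform random routing to identical exponential servers is classical, see Koole~\cite{Koole}.

The main idea is to average a competing system over all relabelings of the servers while keeping the noise fixed. To obtain a stochastic order rather than a comparison of means, we combine this with Borell's stochastic proof of the Pr\'ekopa--Leindler inequality~\cite{Borell}, in the entropy form of F\"ollmer~\cite{Follmer} and Lehec~\cite{Lehec}. The optimality of greedy dispatching \emph{given} uniform sampling is proved by a rank coupling, in the tradition of Winston~\cite{Winston} and Harrison and Reiman~\cite{HR}.

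Section~\ref{sec:model} describes the model and the cost criteria. Subsections~\ref{sec:finite}, \ref{sec:ht} and~\ref{sec:red} contain the three main results. Section~\ref{sec:discussion} discusses design implications and the limits of the comparison. The longer proofs are given in the appendices.

\section{Model description and preliminaries}\label{sec:model}

\subsection{Model description}

There are $N$ servers of speed $\mu>0$, each working in First-Come-First-Served order. Jobs arrive according to a renewal process of rate $N(\nu+\lambda)$, with $\nu\ge0$ and $\lambda>0$. Their sizes are i.i.d.\ copies of a positive random variable $S$ with unit mean. We write
\[
\rho=\frac{\nu+\lambda}{\mu},\qquad \beta=\frac{\lambda}{\nu+\lambda}.
\]
With probability $1-\beta$ a job is \emph{dedicated}, and must be served by one server chosen uniformly at random. With probability $\beta$ it is \emph{flexible}, and may use the servers in a set $e$ of size $d$, called its type, where $2\le d\le N$. The type is drawn from a distribution $P=(p_e)$. Interarrival times, sizes and types are mutually independent. The uniform distribution on the sets of size $d$ is denoted by $P^*$.

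A \emph{dispatching policy} divides the work of each flexible job among the servers of its type, immediately and irrevocably. The decision may depend on the initial state, the entire past, the size and type of the job, and additional randomization. The only requirement is that subsequent interarrival times, sizes and types are independent of this information. Let $W(t)$ denote the vector of the amounts of unfinished work at the servers.

Three greedy policies will serve as benchmarks. Join-the-Smallest-Workload (JSW) and JSQ send a flexible job to the server of its type with the least work and the fewest jobs, respectively, breaking ties uniformly at random. \emph{Water-filling} raises the lowest workloads within the type to a common level until the job is used up. JSW is equivalent to redundancy with cancel-on-start, see~\cite[Section~4.2]{CBL}. Under water-filling every server works on the oldest job that it is compatible with. For exponential sizes, the resulting job-level Markov chain is that of redundancy with cancel-on-completion and independent replicas~\cite[Section~2.3]{BCM}. Thus the model of~\cite{CBL} corresponds to water-filling with Poisson arrivals, exponential sizes, $d=2$ and $\nu=0$.

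\subsection{Cost criteria and feasible rates}

For $x\in\R^N$ and a set of servers $H$, put $x(H)=\sum_{i\in H}x_i$ and $\min_H x=\min_{i\in H}x_i$. Let $\one_i$ be the $i$th unit vector and $\one$ the all-ones vector. Let $x_{(1)}\ge\dots\ge x_{(N)}$ be the ordered coordinates, with $x_{(N+1)}=0$, and let $M_k(x)=x_{(1)}+\dots+x_{(k)}$, with $M_0=0$. For $x\ge0$ the sequence $k\mapsto M_k(x)$ is concave and non-decreasing. We write $x\preceq y$ if $M_k(x)\le M_k(y)$ for all $k$.

A \emph{cost function} is a symmetric, convex and non-decreasing function $\psi\colon\R^N\to\R$. Examples are the total workload, the largest workload and $\sum_i(x_i-c)^+$. Every cost function is monotone with respect to $\preceq$, see~\cite{MOA}. A \emph{path cost} is a measurable real functional $\Psi$ of c\`adl\`ag paths $[0,T]\to\R_+^N$ that is convex, continuous in the supremum norm, and satisfies $\Psi(x)\le\Psi(y)$ whenever $x(t)\preceq y(t)$ for all $t$. Examples are
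\[
\psi(x(T)),\qquad \int_0^T\psi(x(t))\,\dd t,\qquad \sup_{t\le T}\{\psi(x(t))-q(t)\},
\]
with $\psi$ a cost function and $q$ a continuous target curve.

The reflection map acts on each coordinate of a path by
\[
\Gamma(y)(t)=\max\Big\{y(t),\ \sup_{s\le t}\big(y(t)-y(s)\big)\Big\}.
\]
It is convex in $y$ and Lipschitz continuous in the supremum norm on bounded time intervals.

The rates at which flexible work can be directed to the servers form the polytope $\lambda\K(P)$, with
\[
\K(P)=\Big\{N\sum_e p_ez_e\ \colon\ z_e\text{ is a probability vector supported on }e\Big\}.
\]
For convex weights $\omega_j$ and permutations $\sigma$ of the servers, we clearly have
\begin{equation}\label{eq:linear}
\sum_j\omega_j\K(P_j)=\K\Big(\sum_j\omega_jP_j\Big),\qquad
\sigma\K(P)=\K(\sigma P),\qquad
\frac1{N!}\sum_\sigma\sigma P=P^*.
\end{equation}
Since work of a type $e\subseteq H$ must go to $H$,
\begin{equation}\label{eq:cut}
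r(H)\ge \ell_{|H|}\quad\text{for all }r\in\K(P^*),\qquad\text{where }\ \ell_k\coloneqq N\binom kd\Big/\binom Nd\le k.
\end{equation}

\section{Main results}

\subsection{Arbitrary loads and system sizes}\label{sec:finite}

Let $\delta=d\lambda$. The \emph{reference system} starts empty, uses uniform sampling, and has parameters $(\nu-\delta,\lambda,\mu-\delta)$ in place of $(\nu,\lambda,\mu)$. Each server thus loses some dedicated traffic and the same amount of capacity. The flexible traffic and the absolute spare capacity $\mu-\nu-\lambda$ are unchanged. Quantities of the reference system carry the superscript $\circ$.

\begin{theorem}\label{th:finite}
Assume that arrivals are Poisson and $d\lambda\le\min\{\nu,\mu\}$. Consider any distribution $P$, any dispatching policy and any initial state. Let $\psi$ be a cost function and $t\ge0$.
\begin{itemize}
\item[(a)] If the reference system uses JSW or water-filling, then for any job size distribution
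\[
\E\,\psi(W^\circ(t))\le\E\,\psi(W(t)).
\]
\item[(b)] Suppose that sizes are exponential, and that the policy does not split jobs and observes only queue lengths, arrivals and departures. If the reference system uses JSQ, then the same inequality holds for the vectors of queue lengths.
\end{itemize}
\end{theorem}

For $\rho<1$ the assumption on $\lambda$ is equivalent to $\beta\le1/(d+1)$, and
\[
\beta^\circ=\frac{\beta}{1-d\beta},\qquad 1-\rho^\circ=\frac{1-\rho}{1-d\beta\rho}.
\]
For example, take $d=2$, a load of $99\%$ and $5\%$ flexible jobs. Whatever the number of servers, no graph and no policy can outperform uniform JSW in the reference system, which has a load of about $98.9\%$ and about $5.6\%$ flexible jobs.

The proof is given in Appendix~\ref{app:finite}. Conditioning on the dedicated traffic turns the flexible jobs into a fluid, and averaging over relabelings turns $P$ into $P^*$. Neither step increases the cost. The randomness of the dedicated traffic that is removed in the reference system then compensates for turning the fluid back into discrete jobs.

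\begin{remark}\label{rem:needed}
Theorem~\ref{th:finite} fails for every $\beta>0$ if the reference system keeps the original parameters. Let $d=2$, let $N$ be even and let all jobs have unit size. Following~\cite{Vocking}, split the servers into two halves, sample one server from each, and use JSW with ties broken towards the left half. Start empty and take $\psi(x)=\sum_i(x_i-1)^+$. Until the third arrival, the cost has the same law as under uniform JSW. As $t\downarrow0$, the difference in expected cost is therefore determined, at order $t^3$, by the probability that a flexible third job finds both its servers occupied. This probability is $2N^{-2}+O(N^{-3})$ under uniform sampling. In the bipartite system it is $2(1-\beta^2)N^{-2}+O(N^{-3})$, because two flexible jobs nearly always both go left. Hence the bipartite system is strictly better for large $N$ and small $t$.
\end{remark}

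\subsection{Heavy-traffic results}\label{sec:ht}

We now consider a sequence of systems indexed by $n$, with $\mu=1$ and with $N$, $d$ and the law of $S$ fixed. The interarrival times are copies of a fixed positive random variable with unit mean and variance $c_a^2$, divided by $N\rho_n$. We assume that
\begin{equation}\label{eq:regime}
0<c_a^2+\operatorname{Var}S<\infty,\qquad n\beta_n\to b>0,\qquad n(1-\rho_n)\to\gamma\in\R,
\end{equation}
and define $\hat W^n(t)=W^n(n^2t)/n$. On this scale, the dedicated work minus the service capacity converges to a Brownian motion $\xi$ with drift $-\theta\one$ and covariance matrix $\Sigma$, where
\begin{equation}\label{eq:param}
\theta=\gamma+b,\qquad \Sigma=\E[S^2]\,I+\frac{c_a^2-1}{N}\one\one^{\top}.
\end{equation}
Lemma~\ref{lem:greedy} and Propositions~\ref{prop:concave} and~\ref{prop:greedy} below concern only the Brownian model. They hold for any $b>0$, $\theta\in\R$ and positive definite $\Sigma$ that is invariant under permutations of the servers.

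Let $y$ be a continuous path with $y(0)\ge0$. We call $x=\Gamma(y+\sum_eA_e)$ a \emph{greedy path} if each $A_e=(A_{e,i})_i$ is non-negative, non-decreasing and supported on $e$, satisfies $\sum_iA_{e,i}(t)=Nbp_et$, and $A_{e,i}$ is constant on every interval on which $x_i>\min_ex$.

\begin{lemma}\label{lem:greedy}
For each $y$ there is a unique greedy path $x=\G_P(y)$. Suppose that $\Sigma=\kappa I$ and
\begin{equation}\label{eq:stable}
Nb\sum_{e\subseteq H}p_e<\theta|H|\quad\text{for all non-empty }H.
\end{equation}
Then $\G_P(w+\xi)$, $w\in\R^N_+$, is a Markov process whose unique stationary distribution $\pi_P$ has a density proportional to
\begin{equation}\label{eq:gibbs}
\exp\Big\{\frac2\kappa\Big(Nb\sum_ep_e\min\nolimits_ex-\theta\sum_ix_i\Big)\Big\},\qquad x\in\R^N_+.
\end{equation}
From every initial state, the law at time $t$ converges to $\pi_P$ on all Borel sets as $t\to\infty$.
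\end{lemma}

Let $X^*=\G_{P^*}(\xi)$ denote the greedy process for uniform sampling, started empty.

\begin{theorem}\label{th:ht}
Assume~\eqref{eq:regime}.
\begin{itemize}
\item[(a)] For any sequence of sampling distributions, dispatching policies and initial workloads, any path cost $\Psi$ and any $c\in\R$,
\[
\limsup_{n\to\infty}\PP\{\Psi(\hat W^n)\le c\}\le\PP\{\Psi(X^*)\le c\}.
\]
\item[(b)] If the systems start empty and use a fixed $P$ with JSW, JSQ or water-filling, then $\hat W^n\Rightarrow\G_P(\xi)$. Hence with $P=P^*$ each of these policies attains the bound in~(a), for every $\Psi$ and every $c$ at which the bound is continuous.
\item[(c)] Suppose that arrivals are Poisson and $\gamma>0$. For any sequence of sampling distributions and policies with stationary workload vectors $W^n$, any cost function $\psi$ and any $c\in\R$,
\[
\limsup_{n\to\infty}\PP\{\psi(W^n/n)\le c\}\le\pi_{P^*}\{\psi\le c\}.
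\]
Under JSW with uniform sampling, $W^n/n\Rightarrow\pi_{P^*}$.
\end{itemize}
\end{theorem}

For instance, uniform sampling with JSQ asymptotically maximizes the probability that the total workload, or the largest workload, stays below a given curve throughout $[0,T]$, whenever $X^*$ meets that target with equality with probability zero.

Theorem~\ref{th:ht} rests on two propositions. A \emph{control} for $P$ is a process $A$ with $A(0)=0$ and $A(t)-A(s)\in(t-s)\,b\,\K(P)$ for $s\le t$, adapted to a filtration with respect to which $\xi$ is a Brownian motion. The filtered probability space is part of the choice. Fix a path cost $\Psi$ and a level $c$, and let
\[
\Pi(P)=\sup_A\ \PP\{\Psi(\Gamma(\xi+A))\le c\}
\]
be the largest probability of meeting this target with a control for $P$.

\begin{proposition}\label{prop:concave}
The function $P\mapsto\Pi(P)$ is log-concave.
\end{proposition}

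\begin{proposition}\label{prop:greedy}
For every control $A$ for $P^*$, the processes $X=\Gamma(\xi+A)$ and $X^*$ can be coupled so that $X^*(t)\preceq X(t)$ for all $t\le T$. Consequently, $\Pi(P^*)=\PP\{\Psi(X^*)\le c\}$.
\end{proposition}

Both propositions are proved in Appendix~\ref{app:brownian}. By symmetry $\Pi(\sigma P)=\Pi(P)$ for every permutation $\sigma$, so~\eqref{eq:linear} gives
\begin{equation}\label{eq:key}
\Pi(P)=\prod_\sigma\Pi(\sigma P)^{1/N!}\le\Pi(P^*)=\PP\{\Psi(X^*)\le c\}.
\end{equation}
Appendix~\ref{app:limits} proves Lemma~\ref{lem:greedy} and derives Theorem~\ref{th:ht} from~\eqref{eq:key}.

\begin{remark}\label{rem:explicit}
The bound in Theorem~\ref{th:ht}(c) is explicit. For $P^*$ the exponent in~\eqref{eq:gibbs} equals $-\frac2\kappa\sum_k(\theta k-b\ell_k)(x_{(k)}-x_{(k+1)})$. The gaps are therefore independent and exponential, and the total workload is a sum of independent exponential variables with means
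\[
\frac{\kappa}{2(\theta-b\ell_k/k)},\qquad k=1,\dots,N.
\]
For comparison, with $d=2$ and $N/2$ disjoint server pairs of equal weight, the mean total workload is $\kappa N(\theta^{-1}+\gamma^{-1})/4$. Its ratio to the mean under uniform sampling tends to $N/2$ as $b/\gamma\to\infty$. Assignment constraints thus matter at leading order in the regime~\eqref{eq:regime}.
\end{remark}

\subsection{Redundancy systems}\label{sec:red}

We return to a single unscaled system, with Poisson arrivals and cancel-on-completion redundancy with independent exponential replicas. Any $\nu\ge0$ is allowed. The system is stable if~\eqref{eq:stable} holds with $b=\lambda$ and $\theta=\mu-\nu$, see~\cite{Gardner16}, and we assume this throughout the subsection. Then $\rho<1$, so the system with uniform sampling is stable too.

Let $V_i$ be the stationary \emph{virtual response time} at server $i$, that is, the response time of an additional job sent to server $i$ only. An arriving job of type $e$ has response time $\min_eV$. Let $R$ be the stationary response time of an arbitrary job, $Q$ the stationary number of jobs, and $\tau$ an independent exponential variable with rate $\mu$. An asterisk indicates uniform sampling.

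\begin{lemma}\label{lem:red}
The vector $V$ has distribution $\pi_P$ with $\kappa=2$, $b=\lambda$ and $\theta=\mu-\nu$. Moreover, for any measurable $\phi\ge0$,
\begin{equation}\label{eq:mixture}
\frac1N\sum_i\E\,\phi(V_i)=(1-\rho)\,\E\,\phi(\tau)+\rho\,\E\,\phi(R+\tau).
\end{equation}
\end{lemma}

Lemma~\ref{lem:red} is a continuous counterpart of the product form in~\cite{Gardner16}, and is proved in Appendix~\ref{app:red}. It allows us to apply the Brownian comparison to the redundancy system without any approximation.

\begin{theorem}\label{th:red}
For any $N$, $d$ and $P$ for which this redundancy system is stable,
\[
\psi(V^*)\le_{\mathrm{st}}\psi(V)\quad\text{for every cost function }\psi.
\]
Moreover, $R^*+\tau$ is smaller than $R+\tau$ in the increasing convex order. In particular $\E R^*\le\E R$, $\E Q^*\le\E Q$, and $\E e^{sR^*}\le\E e^{sR}$ for $0<s<\mu$.
\end{theorem}

\begin{proof}
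Take $\Sigma=2I$, $b=\lambda$, $\theta=\mu-\nu$ and $\Psi(x)=\psi(x(T))$. The process $\G_P(\xi)$ arises from a control for $P$ (Appendix~\ref{app:greedy}), so~\eqref{eq:key} gives
\[
\PP\{\psi(\G_P(\xi)(T))\le c\}\le\PP\{\psi(X^*(T))\le c\}.
\]
Letting $T\to\infty$ and using Lemmas~\ref{lem:greedy} and~\ref{lem:red} proves the first claim. The second follows from~\eqref{eq:mixture} with $\phi(u)=(u-c)^+$ and $\psi(x)=\sum_i\phi(x_i)$. The last inequalities follow from the independence of $\tau$ and Little's law.
\end{proof}

Taking $\phi(u)=u$ in~\eqref{eq:mixture} gives $\E Q=\mu\sum_i\E V_i-N$. With Remark~\ref{rem:explicit} we recover the known formula~\cite{BCM,Gardner17}
\begin{equation}\label{eq:meanQ}
\E Q^*=\sum_{k=1}^N\frac{\nu+\lambda\ell_k/k}{\mu-\nu-\lambda\ell_k/k}.
\end{equation}
By the memoryless property, this is also the mean total workload under water-filling with uniform sampling. The formula turns Theorem~\ref{th:finite} into a comparison at equal parameters, uniformly in the load and the system size.

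\begin{corollary}
Assume Poisson arrivals, exponential sizes, $\rho<1$ and $\beta\le1/(d+1)$. For any $P$ and any dispatching policy with a stationary workload vector $W$,
\[
\E\sum_iW_i\ge\Big(1-\frac{d\beta}{1-\beta}\Big)\E Q^*.
\]
\end{corollary}

\begin{proof}
Apply Theorem~\ref{th:finite}(a) with water-filling and $\psi(x)=\sum_ix_i$, and let $t\to\infty$. By Fatou's lemma, $\E\sum_iW_i$ is at least the value of~\eqref{eq:meanQ} for the reference system. That value has the same denominators, and each numerator is smaller by $\delta$, which is at most a fraction $\delta/\nu=d\beta/(1-\beta)$ of it.
\end{proof}

\section{Discussion}\label{sec:discussion}

\subsection{Design implications}

Proposition~\ref{prop:concave} also ranks designs when uniform sampling is infeasible. In the Brownian model with optimal dispatching, $\Pi(P')\ge\Pi(P)$ whenever $P'$ is a mixture of relabeled copies of $P$, simultaneously for all targets $(\Psi,c)$. This gives a precise meaning to the belief that flexibility and homogeneity are beneficial.

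The graphs studied numerically in~\cite{CBL} illustrate this. For an even ring whose edge weights are proportional to $\epsilon$ and $1-\epsilon$ in alternation, $\Pi$ is log-concave in $\epsilon$ and symmetric around $1/2$, and hence non-increasing in $|\epsilon-1/2|$. A toroidal grid with sides of length at least three decomposes into two Hamiltonian cycles~\cite{Kotzig}, so the homogeneous grid is at least as good as the homogeneous ring on the same servers. More generally, equal weights are optimal among all weights supported on a given edge-transitive graph. On an arbitrary graph, selecting the weights amounts to maximizing the concave function $\log\Pi$ over a simplex. These statements concern optimal dispatching: we have shown greedy dispatching to be optimal only for $P^*$.

\subsection{Other policies and regimes}

Theorems~\ref{th:finite} and~\ref{th:ht} cover policies that commit the work of a job when it arrives. They do not cover scheduling rules that postpone this decision, for instance by serving flexible jobs only when no dedicated job is waiting. Both theorems also require dedicated traffic, and Remark~\ref{rem:needed} shows that no unrestricted version holds for JSW.

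For redundancy systems without dedicated jobs, our comparison is a stationary one. Theorem~\ref{th:red} orders costs of the virtual response times stochastically and the number of jobs in expectation. We do not derive the stochastic ordering of the number of jobs itself, as conjectured in~\cite{CBL}, and we do not decide whether a finite-time comparison holds in that model.

\begin{appendices}
\numberwithin{equation}{section}

\section{Proof of Theorem~\ref{th:finite}}\label{app:finite}

The supremum of the affine minorants of $\psi$ whose slopes are bounded by a large constant is a Lipschitz cost function, and it increases to $\psi$ with that constant. By monotone convergence we may assume that $\psi$ is Lipschitz. Below, $C$ denotes constants that depend only on $\psi$ and the system parameters.

\begin{proof}[Proof of part (a)]
In this proof, let $\xi_i(s)$ be the dedicated work arriving at server $i$ of the original system during $[0,s]$, minus $\mu s$. A \emph{fluid control} is a measurable non-anticipating function $A$ of the path $\xi$ with $A(0)=0$ and $A(s')-A(s)\in(s'-s)\lambda\K(P^*)$ for $s\le s'$. Define
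\[
J_t(w)=\inf_A\E\,\psi\big(\Gamma(w+\xi+A)(t)\big),\qquad w\in\R^N.
\]
The expectation is jointly convex in $(w,A)$, and the set of fluid controls is convex and invariant under relabeling. Hence $J_t$ is a cost function. It is Lipschitz in $(t,w)$, since the expected variation of the controlled process over a time $h$ is at most $Ch$. Also $J_t(w)=J_t(w^+)$, and $J_0=\psi$ on $\R_+^N$. We will show that
\begin{equation}\label{eq:sandwich}
\E\,\psi(W^\circ(t))\le J_t(0)\le\E\,\psi(W(t)).
\end{equation}

\emph{Step 1: averaging the competitor.} Let $F(s)$ be the vector of flexible work dispatched during $[0,s]$, so that $W\ge\Gamma(\xi+F)$. Put $\bar A(s)=\E[F(s)\mid\xi]$. The increments of $\xi$ after time $s$ are independent of the history up to $s$, so $\bar A$ is non-anticipating. The type-$e$ work arriving in $(s,s']$ is independent of $\xi$, has mean $N\lambda p_e(s'-s)$, and is assigned within $e$. Thus $\bar A$ has a Lipschitz version with increments in $(s'-s)\lambda\K(P)$. By Jensen's inequality,
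\[
\E\,\psi(W(t))\ge\E\,\psi\big(\Gamma(\xi+\bar A)(t)\big).
\]
Since $\sigma\xi$ has the same law as $\xi$, the right-hand side is unchanged when $\bar A(\xi)$ is replaced by $\sigma^{-1}\bar A(\sigma\xi)$. The average of these functions over all permutations is a fluid control by~\eqref{eq:linear}. Convexity now gives the second inequality in~\eqref{eq:sandwich}.

\emph{Step 2: the fluid system over a short interval.} Fix $w\ge0$, and let $r_i$ be the rate at which JSW with uniform sampling sends flexible jobs to server $i$ in state $w$. Then $0\le r_i\le\delta\le\mu$, and tied servers have equal rates. For every upper level set $H=\{i\colon w_i\ge a\}$ we have $r(H)=\lambda\ell_{|H|}$. Put
\[
z=w+h(r-\mu\one),\qquad z^\circ=w-h(\mu-\delta)\one.
\]
Choose $h_0(w)\in(0,1]$ such that for $h<h_0(w)$ the positive parts of these vectors have the same ordering, ties and support as $w$.

Let $Z=\Gamma(w+\xi+A)$ for a fluid control $A$, and let $h<h_0(w)$. If no dedicated job arrives in $[0,h]$, then $z^+\preceq Z(h)$. Indeed, for an upper level set $H$ with $a>0$ and $k=|H|$, inequality~\eqref{eq:cut} gives
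\[
M_k(Z(h))\ge w(H)+h(\lambda\ell_k-\mu k)=M_k(z^+).
\]
The sequence $M_k(z^+)$ is linear between consecutive such values of $k$, starting from $k=0$, and constant after the last one. The sequence $M_k(Z(h))$ is concave and non-decreasing, so the inequality holds for all $k$. If instead exactly one dedicated job arrives, at server $i$ and with size $S$, then $Z(h)$ is within distance $Ch$ of $w+S\one_i$.

Let $f=J_s$ and $\Delta_if(w)=\E f(w+S\one_i)-f(w)$. Given the path up to time $h$, the continuation of $A$ is again a fluid control. Hence $J_{s+h}(w)\ge\inf_A\E f(Z(h))$, and therefore
\begin{equation}\label{eq:fluidstep}
J_{s+h}(w)\ge f(z)+h\nu\sum_i\Delta_if(w)-Ch^2.
\end{equation}

\emph{Step 3: the reference system over a short interval.} If the reference system starts from $w$, the same expansion gives
\begin{equation}\label{eq:refstep}
\E_wf(W^\circ(h))\le f(z^\circ)+h\sum_i(\nu-\delta+r_i)\Delta_if(w)+Ch^2.
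\end{equation}
This holds for water-filling as well as for JSW, because the outcome of water-filling is smaller with respect to $\preceq$ than that of any other assignment of the job. Let $g$ be a subgradient of $f$ at $z^\circ$. Since $\E S=1$, we have $g_i\le\Delta_if(z^\circ)\le\Delta_if(w)+Ch$. As $z^\circ-z=h(\delta\one-r)\ge0$, it follows that
\[
f(z^\circ)-f(z)\le h\sum_i(\delta-r_i)g_i\le h\sum_i(\delta-r_i)\Delta_if(w)+Ch^2.
\]
Combining this with~\eqref{eq:fluidstep} and~\eqref{eq:refstep} yields
\begin{equation}\label{eq:onestep}
\E_wJ_s(W^\circ(h))-J_{s+h}(w)\le Ch^2\qquad\text{for all }s\ge0\text{ and }h<h_0(w).
\end{equation}
For arbitrary $h$ and $w$, the left-hand side is at most $Ch$ in absolute value. By Fatou's lemma, the Lipschitz function $s\mapsto\E J_{t-s}(W^\circ(s))$ has a non-positive upper right derivative everywhere on $[0,t)$. It is therefore non-increasing, which is the first inequality in~\eqref{eq:sandwich}.
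\end{proof}

\begin{proof}[Proof of part (b)]
Let $\xi_i$ now count the dedicated arrivals minus the potential departures at server $i$. The latter form a Poisson process of rate $\mu$, whose future increments are independent of the information used by the policy. Define $J_t$ as before. Step~1 is unchanged, with $F$ counting jobs.

Let $w$ be a non-negative integer vector, let $r$ be the vector of JSQ rates, and put $\Delta_i^+=f(w+\one_i)-f(w)$ and $\Delta_i^-=f(w)-f(w-\one_i)$. If $\xi$ has no jump in $[0,h]$, the argument of Step~2, applied to all upper level sets, shows that $w+hr\preceq Z(h)$ for small $h$. Thus~\eqref{eq:fluidstep} and~\eqref{eq:refstep} become
\begin{align*}
J_{s+h}(w)&\ge f(w+hr)+h\sum_i\big(\nu\Delta_i^+-\mu\Delta_i^-\big)-Ch^2,\\
\E_wf(Q^\circ(h))&\le f(w)+h\sum_i\big((\nu-\delta+r_i)\Delta_i^+-(\mu-\delta)\Delta_i^-\big)+Ch^2,
\end{align*}
where $Q^\circ$ is the queue length vector of the reference system. A subgradient $g$ of $f$ at $w$ satisfies $\Delta_i^-\le g_i\le\Delta_i^+$. Hence
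\[
\E_wf(Q^\circ(h))-J_{s+h}(w)\le h\sum_i\big(\delta\Delta_i^--r_ig_i-(\delta-r_i)\Delta_i^+\big)+Ch^2\le Ch^2.
\]
This is the analogue of~\eqref{eq:onestep}, and the proof ends as before.
\end{proof}

\section{Proofs of Propositions~\ref{prop:concave} and~\ref{prop:greedy}}\label{app:brownian}

\begin{proof}[Proof of Proposition~\ref{prop:concave}]
Write $\xi(t)=\Sigma^{1/2}B(t)-\theta t\one$ with $B$ a standard Brownian motion. Let $\mathcal C$ be the set of pairs of continuous paths $(B,A)$ on $[0,T]$ for which $\Psi(\Gamma(\xi+A))\le c$. This set is closed and convex, since $\Gamma$ is convex and $\Psi$ is convex and non-decreasing.

Let $P=\sum_j\omega_jP_j$ be a finite convex combination. We may assume that all $\Pi(P_j)$ are positive. For each $j$ take a control for $P_j$ with success probability $q_j=\PP\{(B,A)\in\mathcal C\}>0$. It suffices to show that $\Pi(P)\ge e^{-L}$, where $L=\sum_j\omega_j\log(1/q_j)$.

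\emph{Step 1: conditioning on success.} Fix $j$, and let $\QQ$ be $\PP$ conditioned on $\{(B,A)\in\mathcal C\}$. By Girsanov's theorem for absolutely continuous measures~\cite[Theorem~III.3.11]{JS}, there is a predictable process $u$ such that $B=\tilde B+U$, where $U=\int_0^\cdot u\,\dd t$ and $\tilde B$ is a $\QQ$-Brownian motion in the same filtration. For $m>0$ let $v=u\,1\{|u|\le m\}$ and
\[
\Lambda=\int_0^Tv\cdot\dd B-\frac12\int_0^T|v|^2\,\dd t.
\]
Then $\E_\PP e^\Lambda=1$, so Jensen's inequality gives
\[
\frac12\E_\QQ\int_0^T|v|^2\,\dd t=\E_\QQ\Lambda\le\log\E_\QQ e^\Lambda\le\log\frac1{q_j}.
\]
Letting $m\to\infty$, we conclude that
\begin{equation}\label{eq:drift}
(\tilde B+U,A)\in\mathcal C\quad\QQ\text{-a.s.},\qquad \frac12\E_\QQ\int_0^T|U'(t)|^2\,\dd t\le\log\frac1{q_j}.
\end{equation}

\emph{Step 2: passing to a common noise.} Replace $U$ and $A$ by their conditional expectations under $\QQ$ given the whole path $\tilde B$. By Jensen's inequality, both properties in~\eqref{eq:drift} are preserved, as is the constraint on the increments of $A$. The increments of $\tilde B$ after time $t$ are independent of the history up to $t$, so the new processes are adapted to the filtration of $\tilde B$. We can therefore regard them as adapted processes $(U_j,A_j)$ on a single Wiener space, common to all $j$, with coordinate process $\tilde B$ and measure $\mathbb W$.

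Now put $U=\sum_j\omega_jU_j$ and $A=\sum_j\omega_jA_j$. By~\eqref{eq:linear}, the increments of $A$ lie in $(t-s)\,b\,\K(P)$. By convexity,
\[
(\tilde B+U,A)\in\mathcal C\quad\mathbb W\text{-a.s.},\qquad\frac12\E_{\mathbb W}\int_0^T|U'(t)|^2\,\dd t\le L.
\]

\emph{Step 3: removing the drift.} Let $U^m$ be $U$ stopped when $\int_0^t|U'|^2\,\dd s$ reaches $m$. By Novikov's criterion and Girsanov's theorem, $B^m=\tilde B+U^m$ is a Brownian motion under an equivalent measure $\PP^m$, and
\[
\E_{\mathbb W}\log\frac{\dd\mathbb W}{\dd\PP^m}=\frac12\E_{\mathbb W}\int_0^T|(U^m)'|^2\,\dd t\le L.
\]
Under $\PP^m$ the process $A$ is a control for $P$, with driving Brownian motion $B^m$. The event $\{(B^m,A)\in\mathcal C\}$ thus has $\PP^m$-probability at most $\Pi(P)$. Its $\mathbb W$-probability $a_m$ tends to one, because $U^m=U$ with probability tending to one. Relative entropy does not increase when both measures are restricted to this event and its complement, so
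\[
L\ge a_m\log a_m+(1-a_m)\log(1-a_m)-a_m\log\Pi(P).
\]
Letting $m\to\infty$ gives $\Pi(P)\ge e^{-L}$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:greedy}]
Let $O_t$ be the permutation matrix that sorts $X(t)$ in decreasing order, with ties broken by index, and let $H_k(t)$ be the set of the first $k$ servers in this order. Since the drift and covariance of $\xi$ are invariant under permutations, L\'evy's characterization shows that $\zeta=\int_0^\cdot O_t\,\dd\xi(t)$ has the same law as $\xi$. Put
\[
G_k(t)=\zeta_1(t)+\dots+\zeta_k(t)+b\ell_kt.
\]

We claim that $M_k(X)-G_k$ is non-decreasing. For a fixed set $H$ of size $k$, the process $D_H=M_k(X)-X(H)$ is a non-negative continuous semimartingale. By Tanaka's formula, $\int1\{D_H=0\}\,\dd D_H$ is half its local time at zero, and hence non-decreasing. Since $H_k(t)=H$ implies $D_H(t)=0$, the process $\int1\{H_k=H\}\,\dd D_H$ is non-decreasing too. Summing over $H$ shows that
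\[
M_k(X)-\sum_i\int_0^\cdot1\{i\in H_k(t)\}\,\dd X_i(t)
\]
is non-decreasing. In this sum of integrals, $\xi$ contributes $\zeta_1+\dots+\zeta_k$, the control contributes at rate at least $b\ell_k$ by~\eqref{eq:cut}, and the reflection term is non-decreasing. This proves the claim.

Construct $G^*$ from $X^*$ in the same way. On an interval on which $X^*_{(k)}>X^*_{(k+1)}$, the set $H_k$ is constant, none of its servers is reflected, and it receives exactly the flexible work of the types that it contains. Hence $M_k(X^*)-G_k^*$ is constant on such an interval. Since $G$ and $G^*$ have the same law, we can couple $(X,G)$ and $(X^*,G^*)$ so that $G=G^*$.

The rest of the argument is deterministic. Write $M_k=M_k(X)$ and $M_k^*=M_k(X^*)$, and suppose that
\[
\eta=\max_{1\le k\le N}\ \max_{t\le T}\ \frac{M_k^*(t)-M_k(t)}{\sqrt k}>0.
\]
Choose a maximizer $(k,t)$ with $t$ minimal. Then $t>0$. If $X^*_{(k)}(t)>X^*_{(k+1)}(t)$, then $M_k^*-M_k$ is non-increasing just before $t$, contradicting minimality. So these two coordinates are equal. If $k<N$, then at time $t$ we have
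\[
2M_k^*=M_{k-1}^*+M_{k+1}^*,\qquad 2M_k\ge M_{k-1}+M_{k+1}.
\]
This gives $2\eta\sqrt k\le\eta(\sqrt{k-1}+\sqrt{k+1})$, which is false. If $k=N$, then $M_N^*=M_{N-1}^*$ and $M_N\ge M_{N-1}$ give $\eta\sqrt N\le\eta\sqrt{N-1}$, which is false as well. Hence $X^*(t)\preceq X(t)$ for all $t\le T$. The last assertion follows because $X^*$ itself arises from a control (Appendix~\ref{app:greedy}).
\end{proof}

\section{Heavy-traffic limits}\label{app:limits}

\subsection{Proof of Lemma~\ref{lem:greedy}}\label{app:greedy}

\emph{Uniqueness.} We use the standard monotonicity argument for multivalued Skorokhod problems~\cite{AI,Cepa}. Let $x=y+\sum_eA_e+L$ and $\tilde x=y+\sum_e\tilde A_e+\tilde L$ be greedy paths, with reflection terms $L$ and $\tilde L$. Then
\[
x\cdot\dd A_e=Nbp_e\min\nolimits_ex\,\dd t\le x\cdot\dd\tilde A_e,\qquad x\cdot\dd L=0\le x\cdot\dd\tilde L,
\]
and likewise with the roles reversed. The difference $x-\tilde x$ is continuous and of finite variation, so $\dd|x-\tilde x|^2\le0$ and $x=\tilde x$.

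\emph{Approximation.} Consider c\`adl\`ag paths $x^n=\Gamma(y^n+\sum_eA^n_e)$, with $A_e^n$ non-negative, non-decreasing and supported on $e$. Suppose that $y^n\to y$ and $\sum_iA^n_{e,i}(t)\to Nbp_et$ locally uniformly, and that
\begin{equation}\label{eq:almost}
\int_0^T1\{x_i^n>\min\nolimits_ex^n+\varepsilon\}\,\dd A_{e,i}^n\to0\qquad\text{for all }e,\ i\text{ and }\varepsilon,T>0.
\end{equation}
Then $x^n$ converges locally uniformly to a greedy path for $y$. Indeed, the increments of $A^n_{e,i}$ are bounded by those of $\sum_iA^n_{e,i}$, so every subsequence has a further subsequence along which all $A_e^n$ converge locally uniformly to Lipschitz limits $A_e$. Along it, $x^n\to x=\Gamma(y+\sum_eA_e)$. By~\eqref{eq:almost}, $A_{e,i}$ is constant on compact intervals on which $x_i>\min_ex$. Uniqueness gives convergence of the whole sequence.

\emph{Existence.} Let $m_e^n(x)=-n^{-1}\log\sum_{i\in e}e^{-nx_i}$. This function differs from $\min_ex$ by at most $n^{-1}\log d$. Its gradient is a Lipschitz function of $x$ and a probability vector supported on $e$. By Picard iteration, the equation
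\begin{equation}\label{eq:soft}
x^n=\Gamma\Big(y+Nb\sum_ep_e\int_0^\cdot\nabla m_e^n(x^n(t))\,\dd t\Big)
\end{equation}
has a solution. It satisfies~\eqref{eq:almost}, since $\partial_im_e^n(x)\le e^{-n\varepsilon}$ when $x_i>\min_ex+\varepsilon$. Hence $\G_P(y)=\lim_nx^n$ exists.

The map $\G_P$ is non-anticipating, and it is continuous by the approximation property. Together with uniqueness, this shows that $X=\G_P(w+\xi)$ is a continuous Markov process. It is a semimartingale with the same quadratic variation as $\xi$, so each $X_i$ spends zero time at the origin by the occupation times formula. The total flexible input of server $i$ therefore equals $\int1\{X_i>0\}\,\dd(X_i-\xi_i)$. In particular it is adapted, so $X$ arises from a control for $P$.

\emph{Stationarity.} With $H_a=\{i\colon x_i>a\}$, the expression in round brackets in~\eqref{eq:gibbs} equals
\[
\int_0^\infty\Big(Nb\sum_{e\subseteq H_a}p_e-\theta|H_a|\Big)\dd a.
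\]
Under~\eqref{eq:stable} this is at most a negative multiple of $x_{(1)}$, so~\eqref{eq:gibbs} is integrable. For $y=w+\xi$, equation~\eqref{eq:soft} describes a normally reflected diffusion in the orthant with covariance $\kappa I$ and bounded Lipschitz drift $\nabla\Phi_n$, where $\Phi_n(x)=Nb\sum_ep_em_e^n(x)-\theta\sum_ix_i$. It is classical that such a diffusion has a stationary density proportional to $e^{2\Phi_n/\kappa}$, see for instance~\cite{KR}. These densities converge to that of $\pi_P$ in $L^1$, and the paths converge to $\G_P(w+\xi)$ for every $w$. Hence $\pi_P$ is stationary for $X$.

Finally, the control has a bounded derivative. By Girsanov's theorem, the law of $X(t)$ for $t>0$ is equivalent to that of $N$ independent reflected Brownian motions, and hence to Lebesgue measure on $\R^N_+$. Doob's theorem~\cite[Theorem~4.2.1]{DZ} states that if a stochastically continuous Markov process has a stationary distribution and mutually equivalent transition probabilities, then that distribution is unique and the transition probabilities converge to it on all Borel sets. This completes the proof. \qed

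\subsection{Proof of Theorem~\ref{th:ht}}

Let $n\xi_i^n(t)$ be the dedicated work arriving at server $i$ by time $n^2t$, minus $n^2t$. Let $nA^n_{e,i}(t)$ be the type-$e$ work dispatched to server $i$ by that time, and $A^n=\sum_eA_e^n$. Then $\hat W^n=\Gamma(\hat W^n(0)+\xi^n+A^n)$.

The vector of dedicated work brought by one job has limiting mean $\one/N$ and limiting covariance matrix $\E[S^2]I/N-\one\one^\top/N^2$. Moreover, $n(\rho_n(1-\beta_n)-1)\to-\theta$. The functional central limit theorem for renewal-reward processes~\cite[Section~7.4]{Whitt} gives $\xi^n\Rightarrow\xi$, with the parameters in~\eqref{eq:param}. If the sampling distributions converge to $P$, the law of large numbers gives $\sum_iA^n_{e,i}(t)\to Nbp_et$ in probability, locally uniformly in $t$. Under any policies, $(\xi^n,(A_e^n)_e)$ is therefore tight with continuous limit points.

\begin{proof}[Proof of part (a)]
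Pass to a subsequence that attains the limit superior, along which the sampling distributions converge to some $P$ and $(\xi^n,A^n)\Rightarrow(\xi,A)$. The increments of $A$ lie in $(t-s)\,b\,\K(P)$.

Fix $t$, and let $n^2t_n$ be the first arrival epoch after $n^2t$. Then $t_n\to t$ in probability, and $\xi^n(t_n+\cdot)-\xi^n(t_n)$ is independent of the restriction of $(\xi^n,A^n)$ to $[0,t]$. Independence is preserved in the limit. Thus $\xi$ is a Brownian motion in the filtration generated by $(\xi,A)$, and $A$ is a control for $P$. Since $\hat W^n\ge\Gamma(\xi^n+A^n)$, the portmanteau theorem gives
\[
\limsup_{n\to\infty}\PP\{\Psi(\hat W^n)\le c\}\le\PP\{\Psi(\Gamma(\xi+A))\le c\}\le\Pi(P).
\]
The claim follows from~\eqref{eq:key}.
\end{proof}

\begin{proof}[Proof of part (b)]
By Skorokhod's representation theorem and the approximation property in Appendix~\ref{app:greedy}, it suffices to verify~\eqref{eq:almost} in probability. With probability tending to one, at most $Cn^2$ jobs arrive by time $n^2T$, for a suitable constant $C$. The largest of their sizes is $o(n)$ in probability, as $\E S^2<\infty$. This settles JSW and water-filling, under which a server that receives flexible work ends up within one job size of the smallest workload in the type.

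JSQ does not use the size of the arriving job, so the successive sizes assigned to any one server are i.i.d. By Donsker's theorem, for each fixed $K$, the sum of any $k\le Kn$ consecutive sizes among the first $Cn^2$ differs from $k$ by $o(n)$, uniformly and in probability. The workload of a server holding $k$ jobs is within one job size of a sum of $k$ consecutive sizes. By tightness, all workloads on $[0,n^2T]$ are at most $Kn/2$ with probability close to one when $K$ is large. On this event, and apart from an event of vanishing probability, the queue lengths stay below $Kn$ and differ from the workloads by $o(n)$, uniformly in time. A shortest queue thus has a workload within $o(n)$ of the smallest one, which gives~\eqref{eq:almost}.
\end{proof}

\begin{proof}[Proof of part (c)]
For Poisson arrivals $\Sigma=\E[S^2]I$, and $\gamma>0$ implies~\eqref{eq:stable} for $P^*$. Apply part~(a) to the stationary systems with $\Psi(x)=\psi(x(T))$, and let $T\to\infty$ using Lemma~\ref{lem:greedy}. This gives the inequality.

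Under JSW with uniform sampling, the smallest workload in a type is at most the average workload in that type. The drift of $\sum_iW_i^2$ is therefore at most
\[
-2(1-\rho_n)\sum_iW_i+N\rho_n\E S^2.
\]
From a bounded set of states the system empties within a fixed time with probability bounded away from zero. By the Foster--Lyapunov criterion, for $\rho_n<1$ there is a stationary distribution, and it satisfies $\E\sum_iW_i^n\le N\rho_n\E S^2/(2(1-\rho_n))=O(n)$. Hence $W^n/n$ is tight. The argument of part~(b), started from these laws, shows that every limit point is stationary for the greedy process for $P^*$. By Lemma~\ref{lem:greedy} it equals $\pi_{P^*}$.
\end{proof}

\section{Proof of Lemma~\ref{lem:red}}\label{app:red}

Give each server an independent Poisson clock of rate $\mu$. When a clock rings, the oldest job compatible with that server departs, if there is one. This generates the redundancy dynamics, and a job never affects older jobs. Then $V_i$ is the time until the first ring of clock $i$ that is not used by a job currently present. Later rings of that clock are not used by these jobs either, and form a fresh Poisson process. An arriving job takes the earliest unused ring among its servers.

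Consequently $V$ is a Markov process. Each coordinate decreases at unit rate, and is redrawn from the exponential distribution with rate $\mu$ when it hits zero. Upon an arrival, the smallest coordinate among the servers of the job increases by an independent exponential amount with rate $\mu$. Put
\[
Y(v)=\nu\sum_iv_i+N\lambda\sum_ep_e\min\nolimits_ev,\qquad g=e^Y,\qquad\alpha=N(\nu+\lambda).
\]
For almost every $v$, arrivals increase coordinate $i$ at rate $\partial_iY(v)$. Write $v^{i,u}$ for $v$ with its $i$th coordinate replaced by $u$. Then
\begin{equation}\label{eq:ftc}
g(v)=g(v^{i,0})+\int_0^{v_i}g(v^{i,u})\,\partial_iY(v^{i,u})\,\dd u.
\end{equation}

Let $\eta$ be the law of $N$ independent exponential variables with rate $\mu$. By stability $g\in L^1(\eta)$, and $g\,\dd\eta$ is proportional to the claimed distribution. In the absence of arrivals $\eta$ is invariant, and densities with respect to $\eta$ evolve according to a strongly continuous semigroup on $L^1(\eta)$. After a time $s$, the density $g$ becomes $v\mapsto\E g(U_1,\dots,U_N)$. Here $U_i$ is the first ring of clock $i$ in $(0,s]$ if there is one, and $v_i+s$ otherwise. Since $g$ is non-decreasing, $Y$ is Lipschitz and $g(v+s\one)=e^{\alpha s}g(v)$, this density equals
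\[
g(v)+s\Big((\alpha-N\mu)g(v)+\mu\sum_ig(v^{i,0})\Big)+O(s^2)\,g(v),
\]
uniformly in $v$. Thus $g$ lies in the domain of the generator. Arrivals add a bounded operator to this generator. By~\eqref{eq:ftc}, that operator maps $g$ to
\[
-\alpha g(v)+\mu\sum_i\int_0^{v_i}g(v^{i,u})\,\partial_iY(v^{i,u})\,\dd u=(N\mu-\alpha)g(v)-\mu\sum_ig(v^{i,0}).
\]
The two contributions cancel, so $g\,\dd\eta$ is invariant. From any state $v$, the law at a time $t>v_{(1)}$ is at least $e^{-\alpha t}\eta$, as is seen by considering the event of no arrivals. Two stationary distributions therefore cannot be mutually singular, so the stationary distribution is unique. This proves the first claim.

For the second claim, multiply~\eqref{eq:ftc} by $e^{-\mu\sum_jv_j}$, normalize, and integrate out all coordinates except the $i$th. The density of $V_i$ then takes the form
\[
a_ie^{-\mu x}+\int_0^xe^{-\mu(x-u)}h_i(u)\,\dd u,
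\]
where $a_i$ is a constant and $h_i(u)\,\dd u$ is the stationary rate of arrivals that take a ring of clock $i$ and have a response time in $\dd u$. Hence $\sum_ih_i(u)\,\dd u=\alpha\,\PP\{R\in\dd u\}$. After averaging over $i$, the second term becomes $\alpha/(N\mu)=\rho$ times the density of $R+\tau$. The first term is a multiple of the density of $\tau$, and this multiple must be $1-\rho$. This proves~\eqref{eq:mixture}. \qed

\end{appendices}

\end{document}
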